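# On polytomous item response theory – how many dimensions fit into one monotonic item

Claude

*Autonomous unpublished manuscript*

**Abstract:** A dichotomous item that is monotonic along every line of the ability space is a trivial extension of a unidimensional item. We ask what happens with $K$ unordered response categories, calling an item monotonic if along a line its probability vector never returns to a value it has left. The main theorem is that a monotonic item with bounded slopes and constant rank depends on at most $K(K-1)/2$ linear combinations of the abilities. The logit equilibrium of a symmetric zero-sum game attains the bound, and all items attaining it are classified. If every line carries an increasing expected score, the sharp bound is $K-1$. If either regularity assumption is dropped, there is no bound, even for $K=3$.

**AMS subject classifications:** Primary 62H05; secondary 62P15, 53C12.

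**Keywords and phrases:** polytomous items, convex level sets, fibrations by affine subspaces.

## 1. Introduction

A multiple choice item records more than success or failure. Different wrong answers attract different students, so an item with several response categories may be sensitive to several abilities at once. This note asks how many.

For two categories Antal [1] gave a coordinate free answer: an item that is monotonic along every line depends on a single linear combination of the abilities. The polytomous case is left open there. Since $K$ probabilities have $K-1$ degrees of freedom, the obvious guess is $K-1$ combinations.

The answer depends on how monotonicity is extended. If each line must carry an increasing expected score, the guess is right for regular items. But monotonicity also has an extension that needs neither scores nor an ordering of the categories, and for it the guess is wrong. A bound still exists, and it is $\binom K2$: one dimension for each *pair* of categories. The pairs reflect a real structure. Whenever the bound is attained, the abilities that matter form a space of skew-symmetric $K\times K$ matrices, and the response probabilities are obtained by solving an equilibrium equation.

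Section 2 recalls the dichotomous case. Section 3 presents two models and the definitions, then proves the bound and classifies the extremal items. It closes with a discussion of scoring and of the regularity assumptions.

## 2. Dichotomous Item Response Theory

Let the ability space $V$ be a real vector space of finite dimension $D$. The main theorem of [1] says that a smooth $f:V\to[0,1]$ which is monotonic on every affine line has the form
$$f(x)=h(a(x)),$$
with $a\in V^*$ and $h$ monotonic.

A continuous function of one variable is monotonic exactly when its level sets are intervals. The hypothesis therefore says that the level sets of $f$ are convex. The conclusion then rests on the fact that disjoint hyperplanes are parallel.

With more categories the level sets have higher codimension. Disjoint affine subspaces of higher codimension need not be parallel, so a different argument is required.

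## 3. Polytomous Item Response Theory

### 3.1. Introduction

Our problem concerns fibrations of $V$ by flats (affine subspaces) of some codimension $r$. Ovsienko and Tabachnikov [10] determined the dimensions in which the flats can be pairwise skew. Line fibrations of $\mathbb R^3$ were studied by Salvai [11] and Harrison [5; 6], and the case $r=2$ of Theorem 2 below is close to their descriptions of skew fibrations. In codimension two, a reduction to a three dimensional factor also appears in the work of Dajczer and Gromoll [3] on hypersurfaces. Our fibrations are not assumed to be skew, and for $r\ge3$ the extremal ones are not.

To first order at a point, a fibration by flats is a linear space of $r\times r$ matrices without nonzero real eigenvalues. Such spaces have dimension at most $\binom r2$, and de Seguins Pazzis [4] classified the largest ones. This pointwise bound does not limit the number of abilities, as Section 3.6 shows.

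We work instead with families of pairwise intersecting subspaces. Morin classified the irreducible algebraic families of pairwise incident projective planes (see [9]), and the count $r+(r-1)+\dots+1$ used below is familiar from dimensional dual arcs [13]. None of these results is assumed in the proofs. To our knowledge, Theorems 1 and 2 are new for every $r\geq3$.

### 3.2. Basic Models

Let $\Delta\subset\mathbb R^K$ be the probability simplex, and put $\sigma(u)_k=e^{u_k}/\sum_l e^{u_l}$. The multidimensional form of Bock's *nominal model* [2] is
$$F(x)=\sigma(Ax+b),\qquad A:V\to\mathbb R^K\text{ linear},\quad b\in\mathbb R^K. \tag{1}$$
It depends on at most $K-1$ linear combinations of the abilities.

For the second model let $V=\mathrm{Alt}_K$, the space of skew-symmetric matrices. We read $\omega_{kl}$ as the student's inclination to choose $k$ rather than $l$. The *equilibrium model* is $F(\omega)=p$, where
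$$p=\sigma(\omega p). \tag{2}$$
This is the logit equilibrium of McKelvey and Palfrey [7] for the symmetric zero-sum game $\omega$. We recall why it is well defined. A solution exists by Brouwer's theorem. If $p,p'$ solve (2) for $\omega,\omega'$, skew-symmetry gives
$$|p-p'|^2\le\langle\log p-\log p',\,p-p'\rangle=\langle(\omega-\omega')p',\,p-p'\rangle .$$
Hence the solution is unique, and
$$|F(\omega)-F(\omega')|\le\|\omega-\omega'\|. \tag{3}$$

The matrix $H=\operatorname{diag}(p)-pp^T$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. If $h=H\omega h$, then $\langle\omega h,H\omega h\rangle=\langle\omega h,h\rangle=0$, so $h=0$. By the implicit function theorem $F$ is smooth, with
$$dF_\omega(\delta)=(I-H\omega)^{-1}H\delta p. \tag{4}$$

Call $\omega$ *transitive* if $\omega_{kl}=u_k-u_l$ for some $u\in\mathbb R^K$. Then $\omega p=u-\langle u,p\rangle\mathbf 1$, so $F(\omega)=\sigma(u)$. Thus (2) extends the nominal model by allowing cyclic inclinations. For $K=2$ it is the ordinary logistic item.

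### 3.3. Definition of Monotonic Items

By an *item* we mean a smooth map $F:V\to\Delta$.

**Definition 1** *An item is* monotonic *if its restriction to every affine line has connected level sets. Equivalently, the level sets of $F$ are convex.*

This is the topological notion of a monotone map [12], imposed on every line. For $K=2$ it is the definition of [1].

**Definition 2** *An item is* regular of rank $r$ *if $dF$ is bounded and has rank $r$ at every point.*

Neither condition involves coordinates. We have $r\le K-1$, and where all probabilities are positive, $r$ is the rank of the item information matrix.

**Definition 3** *Let $V_0=\bigcap_x\ker dF_x$ be the space of directions along which $F$ is constant. The* essential dimension *of $F$ is $\operatorname{ed}(F)=\dim V/V_0$.*

Thus $F$ is a trivial extension of an item of dimension $\operatorname{ed}(F)$, and of none of smaller dimension.

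The equilibrium model is monotonic, because its level sets are the flats $\{\omega:\omega p-\log p\in\mathbb R\mathbf 1\}$. It is regular of rank $K-1$ by (3) and (4), since $\delta p$ fills $p^\perp$ already for transitive $\delta$. By (4), $\ker dF_\omega=\{\delta:\delta p=0\}$. Every interior point $p$ of $\Delta$ occurs, so $V_0=0$ and the essential dimension is $\binom K2$.

### 3.4. Properties of Monotonic Items

In this section $F$ is a monotonic item, regular of rank $r\ge1$. Fix an auxiliary Euclidean norm on $V$ and a Lipschitz constant $C$ of $F$. Write $\perp$ for annihilators, and put
$$L_x=\ker dF_x,\qquad N_x=L_x^\perp\subset V^*,\qquad E=\sum_{x\in V}N_x .$$
The space $N_x$ has dimension $r$ and depends smoothly on $x$. Also $\operatorname{ed}(F)=\dim E$.

For a subspace $U\subset V^*$ and $v\in V$ let
$$|v|_U=\max\{\xi(v):\xi\in U,\ |\xi|\le1\}.$$
This is the distance from $v$ to $U^\perp$. It increases with $U$, and it is continuous in $(v,U)$ when $\dim U$ is fixed.

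#### 3.4.1. Three Category Case

We begin with three lemmas, valid in every rank, which already give the bound for three categories.

**Lemma 1** *The level set through $x$ is $x+L_x$. In particular, $N_x$ is constant on level sets.*

*Proof:* The level set is closed and convex. By the constant rank theorem it is a submanifold of dimension $D-r$, with tangent space $L_x$ at $x$. A convex set has interior points in its affine hull, so the hull also has dimension $D-r$. The level set is then both open and closed in its hull, and equals it. ∎

**Lemma 2** *For all $x,z\in V$,*
$$|F(z)-F(x)|\le C\,|z-x|_{N_x\cap N_z}. \tag{5}$$
*In particular, $N_x\cap N_z\ne0$.*

*Proof:* The distance between the two level sets is the distance from $z-x$ to $L_x+L_z=(N_x\cap N_z)^\perp$. This gives (5). If $F(x)\ne F(z)$, the intersection is nonzero by (5). Otherwise $N_x=N_z$. ∎

The next lemma is a unique continuation property, although $F$ need not be analytic.

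**Lemma 3** *If a subspace $A\subset V^*$ contains $N_x$ for all $x$ in a nonempty open set, then $A\supset E$.*

*Proof:* Suppose the closed set $Z=\{x:N_x\subset A\}$ is not all of $V$. Take the largest open ball $B\subset Z$ about some interior point of $Z$. Some $z_0\in\partial B$ is a limit of points $x_n\notin Z$.

Choose a hyperplane $U_n$ of $N_{x_n}$ containing $N_{x_n}\cap A$. Along a subsequence, $U_n$ converges to a hyperplane $U$ of $N_{z_0}$. For $z\in B$ we have $N_z\cap N_{x_n}\subset U_n$, so (5) gives in the limit
$$|F(z)-F(z_0)|\le C|z-z_0|_U .$$
Hence $|dF_{z_0}v|\le C|v|_U$ for every $v$ pointing into $B$. These vectors form an open half-space, so by symmetry and continuity the inequality holds for all $v$. Then $U^\perp\subset L_{z_0}$, that is $N_{z_0}\subset U$, a contradiction. ∎

For $r=1$, Lemma 2 says that all $N_x$ coincide, so $\operatorname{ed}(F)=1$.

Let $r=2$ and suppose $\dim E>3$. Two dimensional subspaces that meet pairwise and span more than three dimensions contain a common line $U$. For fixed $x$, Lemma 3 shows that $N_z\neq N_x$, and so $N_x\cap N_z=U$, for a dense set of $z$. Then (5) forces $dF_x$ to have rank at most one, a contradiction. Thus $\operatorname{ed}(F)\le3$ when $K=3$.

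#### 3.4.2. K-Category Case

In general we enlarge a subspace step by step until it contains every $N_x$.

**Lemma 4** *Let $0\le j\le r$. If a subspace $A\subset V^*$ satisfies $\dim(N_x\cap A)\ge j$ for all $x$ in a nonempty open set $O$, then*
$$\dim E\le\dim A+\binom{r-j+1}{2}.$$

*Proof:* We use downward induction on $j$. The case $j=r$ is Lemma 3.

Let $j<r$, and put $U_z=N_z\cap A$. If $\dim U_z>j$ throughout $O$, the induction hypothesis applies directly. Otherwise take $x\in O$ with $\dim U_x=j$. Since $\dim U_z$ is upper semicontinuous, we may shrink $O$ about $x$ so that $U_z$ has dimension $j$, and hence is continuous, on $O$.

As $j<r$, there is a vector $v\in U_x^\perp\setminus L_x$. For small $s>0$ the point $y=x+sv$ lies in $O$ and has $F(y)\ne F(x)$. The inequality
$$|F(y)-F(z)|>C|y-z|_{U_z}$$
holds at $z=x$, where its right side vanishes. It therefore holds for all $z$ near $x$. For these $z$, (5) shows that $N_z\cap N_y\not\subset U_z$.

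So $A'=A+N_y$ satisfies $\dim(N_z\cap A')\ge j+1$ on a nonempty open set, and $\dim A'=\dim A+r-j$. The induction hypothesis and the identity $(r-j)+\binom{r-j}2=\binom{r-j+1}2$ finish the proof. ∎

We can now state the main theorem.

**Theorem 1** *A monotonic item with $K$ categories that is regular of rank $r\geq 1$ satisfies*
$$r\le\operatorname{ed}(F)\le\binom{r+1}2\le\binom K2 .$$
*For every $1\le r\le K-1$, each integer from $r$ to $\binom{r+1}2$ occurs.*

*Proof:* The lower bound holds because $N_x\subset E$. The upper bound is Lemma 4 with $A=0$ and $j=0$.

For the examples, restrict the equilibrium model with $r+1$ categories to any subspace of $\mathrm{Alt}_{r+1}$ containing the $r$ dimensional space of transitive matrices. By the argument of Section 3.3, the restriction is monotonic and regular of rank $r$, and it has $V_0=0$. To reach $K$ categories, split one category in fixed proportions. ∎

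#### 3.4.3. Functional Representation of the Extremal Items

We now determine the items with $\operatorname{ed}(F)=\binom{r+1}2$. Passing to $V/V_0$, we assume in the next three lemmas that
$$E=V^*,\qquad D=\binom{r+1}2,\qquad r\ge2 .$$
Let $W=\mathbb R^{r+1}$, with basis $\epsilon_0,\dots,\epsilon_r$, and let $\mathbb PW$ be its projective space.

**Lemma 5** *Every nonempty open subset of $V$ contains a ball $O$ with the following property. There are an isomorphism $V^*\cong\Lambda^2W$ and a submersion $[w]:O\to\mathbb PW$ such that $N_x=W\wedge w(x)$ for $x\in O$.*

*Proof:* *Step 1: a basis of $V^*$.* Call $(x_0,\dots,x_{r+1})$ *generic* if, for each $i$, the spaces $N_{x_i}\cap N_{x_j}$ with $j\ne i$ are lines, any $r$ of which span $N_{x_i}$.

We claim that generic tuples form an open dense set. It suffices to treat one index $i$ and one choice of $r$ other indices. Openness holds because the intersections are never zero and their dimensions are upper semicontinuous.

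For density, let $A$ be a hyperplane of $N_{x_i}$. Since $r-1+\binom r2<\dim E$, Lemma 4 with $j=1$ shows that $N_x\cap A=0$ for a dense set of $x$. We can therefore perturb the $r$ points one at a time, each time taking an $A$ that contains the lines already obtained. This proves the claim.

Fix a generic tuple with $x_{r+1}$ in the given open set. Let $O$ be a small ball of points $x$ that can replace $x_{r+1}$. For distinct $i,j\in\{0,\dots,r\}$ let $\xi_{ij}=\xi_{ji}$ span $N_{x_i}\cap N_{x_j}$. The span of these vectors contains each $N_{x_i}$ with $i\le r$, and hence each $N_x$ with $x\in O$. By Lemma 3 they span $V^*$. There are $D$ of them, so they form a basis.

For $x\in O$ let $\eta_i(x)$ span $N_x\cap N_{x_i}$, where $0\le i\le r$. Up to scale these vectors satisfy exactly one linear relation, and none of its coefficients vanishes. So we can choose them smoothly with $\sum_i\eta_i=0$. Write
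$$\eta_i(x)=\sum_{j\ne i}a_{ij}(x)\,\xi_{ij}.$$
The relation gives $a_{ij}=-a_{ji}$, and genericity gives $a_{ij}\ne0$. The elements of $N_x$ are
$$\eta_x(u)=\sum_i u_i\eta_i(x)=\sum_{i<j}(u_i-u_j)\,a_{ij}(x)\,\xi_{ij},\qquad u\in\mathbb R^{r+1}. \tag{6}$$
Here $\eta_x(u)=0$ exactly when $u$ is constant.

Consider the one-forms $m_{ij}=m_{ji}=d\log|a_{ij}|$. Suppose $m_{ij}=m_{jk}=m_{ki}$ on a ball, for some triple of distinct indices. Then the ratios $a_{ij}:a_{jk}:a_{ki}$ are constant there. By (6), the $N_x$ then lie in the fixed hyperplane
$$c_{ij}/a_{ij}+c_{jk}/a_{jk}+c_{ki}/a_{ki}=0,$$
where $c_{ij}$ denotes the coefficient of $\xi_{ij}$. This contradicts Lemma 3. Passing to a smaller ball, we may assume that the three forms of a triple are never all equal at a point of $O$.

*Step 2: the incidence equations.* Fix $x\in O$ and regard the $m_{ij}$ as linear forms on $V$. Call $t\in V$ *good* if $t\notin L_x$ and no triple has $m_{ij}(t)=m_{jk}(t)=m_{ki}(t)$. The good vectors form the complement of finitely many proper subspaces. Consider the linear system in $u$
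$$m_{ij}(t)(u_i-u_j)+m_{jk}(t)(u_j-u_k)+m_{ki}(t)(u_k-u_i)=0\quad\text{for all triples}. \tag{7}$$
We claim that for good $t$ it has a nonconstant solution, unique up to scaling and adding constants, and that this solution satisfies
$$|\eta_x(u)|\,|dF_xt|\le C\,|\eta_x(u)(t)| . \tag{8}$$

Put $z=x+st$ with $s>0$ small. By (5) there is a unit vector $\eta_x(u^s)\in N_z$ with
$$|F(z)-F(x)|\le Cs\,\eta_x(u^s)(t).$$
Comparing (6) at $x$ and at $z$ shows that the numbers $(u^s_i-u^s_j)\,a_{ij}(x)/a_{ij}(z)$ have zero cyclic sum over every triple. So do the numbers $u_i^s-u_j^s$. Subtract, divide by $s$, and let $s\to0$ along a sequence on which $u^s$ converges modulo constants. This gives (7) and (8).

For uniqueness let $u,u'$ be solutions. Each equation in (7) is nontrivial, so any three of the points $(u_i,u_i')\in\mathbb R^2$ are collinear. Then all of them are collinear, and $u,u',\mathbf 1$ are linearly dependent. The claim follows.

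We obtain a smooth map $t\mapsto[u(t)]$ from the good vectors to $\mathbb P(\mathbb R^{r+1}/\mathbb R\mathbf 1)$, a space of dimension $r-1$. For $[u]$ in its image, let $T_u$ be the subspace of all $t\in V$ satisfying (7). Good vectors are dense in $T_u$, so (8) holds throughout $T_u$. Thus $T_u\cap\ker\eta_x(u)\subset L_x$, and
$$\dim T_u\le D-r+1. \tag{9}$$
The fibres of $t\mapsto[u(t)]$ lie in the spaces $T_u$. By (9), the map is a submersion wherever its rank is maximal.

*Step 3: solving the equations.* We show that
$$m_{ik}-m_{jk}=m_{il}-m_{jl}\qquad\text{for distinct }i,j,k,l. \tag{10}$$
There is nothing to prove if $r=2$. Otherwise we may take the four indices to be $0,1,2,3$.

By Cramer's rule, (7) has a solution whose entries are homogeneous polynomials in $t$ of one degree, and which represents $[u(t)]$ on a dense open set. For $0\le i,j\le3$ let $P_{ij}$ be the differences $u_i-u_j$ divided by their greatest common divisor. Since the map of Step 2 is somewhere a submersion, $P_{01},P_{02},P_{03}$ satisfy no nontrivial homogeneous polynomial relation. In particular they are linearly independent, and their common degree $n$ is positive.

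Let $\{i,j,k,l\}=\{0,1,2,3\}$. Equation (7) reads
$$(m_{ij}-m_{ik})P_{ij}+(m_{jk}-m_{ik})P_{jk}=0 .$$
The two linear forms are not both zero. They are linearly independent, because $P_{ij}$ and $P_{jk}$ are. Unique factorization gives a polynomial $h_l$ of degree $n-1$ with
$$P_{ij}=h_l\,(m_{ik}-m_{jk}) \tag{11}$$
for every ordering of $i,j,k$.

Both $h_k$ and $h_l$ divide $P_{ij}$. They are coprime, since a common factor would divide $P_{ij}$, $P_{ik}$ and $P_{il}$. Hence $2(n-1)\le n$, so $n\le2$.

If $n=2$, each $P_{ij}$ is a nonzero constant multiple of $h_kh_l$. The identity $P_{01}+P_{12}+P_{20}=0$ then puts $h_2$ in the span of $h_0,h_1$, and the same holds for $h_3$. Thus $P_{01},P_{02},P_{03}$ are quadratic forms in two variables. Their six products of degree two lie in the five dimensional space of binary quartics, which gives a forbidden relation.

So $n=1$, and the $h_l$ are nonzero constants. Summing the three differences $m_{i3}-m_{j3}$ cyclically and using (11) gives
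$$P_{01}/h_2+P_{12}/h_0+P_{20}/h_1=0.$$
Therefore $h_0=h_1=h_2$, and by symmetry all four constants agree. Now (11) implies (10).

*Step 4: integration.* Fix $x_*\in O$ and put $\ell_{ij}=\log\big(a_{ij}/a_{ij}(x_*)\big)$. Since (10) holds at every point of $O$, the functions $\ell_{ij}$ satisfy the same relations. Hence
$$\gamma_i=\tfrac12(\ell_{ij}+\ell_{ik}-\ell_{jk})$$
does not depend on $j,k$, and $\ell_{ij}=\gamma_i+\gamma_j$.

Put $w=\sum_i e^{\gamma_i}\epsilon_i$, and identify $a_{ij}(x_*)\xi_{ij}$ with $\epsilon_i\wedge\epsilon_j$. Then $\eta_i=e^{\gamma_i}\epsilon_i\wedge w$, so $N_x=W\wedge w(x)$.

Finally, if $t\in\ker d[w]_x$, all the $m_{ij}(t)$ are equal. So this kernel lies in each $T_u$ and contains no good vector. By (9) its dimension is at most $D-r$, and $[w]$ is a submersion. ∎

**Lemma 6** *There are an isomorphism $V^*\cong\Lambda^2W$ and a smooth map $w$ from $V$ to the unit sphere of $W$ such that $N_x=W\wedge w(x)$ for all $x\in V$. The map $w$ is constant on the level sets of $F$, and it is a submersion on a dense open set.*

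*Proof:* Take one ball $O$ and one isomorphism from Lemma 5, and let $z\in V$. By Lemma 2, $N_z$ meets $W\wedge w(x)$ for every $x\in O$. Hence the lines of $\mathbb PW$ represented by the decomposable bivectors in $N_z$ cover a nonempty open set.

These bivectors form an algebraic subset of $\mathbb PN_z$. If it were proper, it would have dimension at most $r-2$, and the lines would cover a set of dimension at most $r-1$. So every element of $N_z$ is decomposable. Consequently any two of the lines meet, and they are concurrent or coplanar.

If they pass through $[f]$, then $N_z=W\wedge f$ by dimension. If they are coplanar, then $r=2$, and every two dimensional subspace of $\Lambda^2\mathbb R^3$ has this form.

The map $[f]\mapsto W\wedge f$ embeds $\mathbb PW$ in the Grassmannian. So $[w]$ extends smoothly to $V$, and it lifts to the sphere because $V$ is simply connected. The lift is constant on level sets, since these are connected. By Lemma 5, the map $x\mapsto N_x$ has rank $r$ on a dense open set, and hence so does $w$. ∎

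We now regard $x\in V$ as the skew form $x(f,f')=(f\wedge f')(x)$ on $W$. Define the symmetric function
$$\beta(x,z)=(x-z)\big(w(x),w(z)\big).$$

**Lemma 7** *After changing the sign of the isomorphism if necessary:*

*(a) $\beta\ge0$, with strict inequality whenever $w(x)\ne\pm w(z)$;*

*(b) $w(x)=w(x')$ implies $F(x)=F(x')$;*

*(c) some linear functional on $W$ is positive on $w(V)$.*

*Proof:* If $w(x)\ne\pm w(z)$, then $F(x)\ne F(z)$, and $N_x\cap N_z$ is spanned by $w(x)\wedge w(z)$. With the norm of $V^*$, (5) becomes
$$C\,|\beta(x,z)|\ge|w(x)\wedge w(z)|\;|F(x)-F(z)|>0. \tag{12}$$

(a) Let $X$ be the set of $x$ for which $[w(x)]$ is a regular value of $[w]$. It is dense, by Sard's theorem and Lemma 6. For $x\in X$, the set $\{z:w(z)=\pm w(x)\}$ is a closed submanifold of codimension $r\ge2$. Its complement is open, dense and connected, and by (12) the function $\beta(x,\cdot)$ has constant sign there.

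Given two points of $X$, choose a third point of $X$ in both complements. The symmetry of $\beta$ shows that all three have the same sign. We arrange that it is positive. Then $\beta\ge0$ everywhere by continuity, and (12) gives strictness.

(b) Let $y=(x+x')/2$. For every $z$,
$$\beta(z,x)\le\beta(z,x)+\beta(z,x')=2(z-y)\big(w(z),w(x)\big)\le2|z-y|\,|w(z)\wedge w(x)| .$$
By (12), $|F(z)-F(x)|\le2C|z-y|$ whenever $w(z)\ne\pm w(x)$. Such $z$ are dense by Lemma 6. Letting $z\to y$ gives $F(y)=F(x)$, and likewise $F(y)=F(x')$.

(c) By (b), $w$ is injective on a small $r$-disc transversal to the level sets through any given point. By invariance of domain, $w(V)$ is open in the sphere. So a nonzero functional that is nonnegative on $w(V)$ is positive on it. By separation, it now suffices to show that $0$ is not in the convex hull of $w(V)$.

Suppose $\sum_i\lambda_iw(x_i)=0$ with all $\lambda_i>0$. Then
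$$\sum_i\lambda_i\beta(z,x_i)=\mu(w(z)),\qquad\text{where }\ \mu(f)=-\sum_i\lambda_i\,x_i\big(f,w(x_i)\big).$$
By (a), $\mu$ is nonnegative on $w(V)$ and not identically zero. Hence it is positive there, which contradicts $\sum_i\lambda_i\mu(w(x_i))=0$. ∎

**Theorem 2** *Let $F$ be a monotonic item, regular of rank $r\ge1$, with $\operatorname{ed}(F)=\binom{r+1}2$. Then there are a linear isomorphism $V/V_0\cong\mathbb R^r\oplus\mathrm{Alt}_r$, an injective immersion $G:\mathbb R^r\to\Delta$, and a smooth map $g:\mathbb R^r\to\mathbb R^r$ with*
$$\langle g(y)-g(y'),\,y-y'\rangle>0\qquad(y\ne y'), \tag{13}$$
*such that for every $(b,S)$*
$$F(b,S)=G(y),\quad\text{where } y \text{ is the unique solution of }\ y=b+S\,g(y). \tag{14}$$
*Conversely, every item of this form is monotonic and has essential dimension $\binom{r+1}2$.*

*Proof:* For $r=1$ take $G$ to be the map induced by $F$, and $g(y)=y$.

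Let $r\ge2$. Choose a basis of $W$ in which the functional of Lemma 7(c) is the first coordinate. Then $w(x)$ is a positive multiple of $(1,q(x))$, with $q:V\to\mathbb R^r$ smooth. Write the skew form $x$ as the matrix
$$x=\begin{pmatrix}0&-b^T\\ b&S\end{pmatrix}.$$
The annihilator of $W\wedge w(x)$ is $L_x=\{(b',S'):b'+S'q(x)=0\}$. So the level set through $(b,S)$ meets the subspace $S=0$ transversally, in the single point $(y,0)$ with $y=b+Sq(x)$.

Put $G(y)=F(y,0)$ and $g(y)=q(y,0)$. Then $G$ is an injective immersion. Both $F$ and $q$ are constant on level sets, so $F(b,S)=G(y)$ and $y=b+Sg(y)$.

The map $g$ is injective by Lemma 7(b). The number $\beta\big((y,0),(y',0)\big)$ is a positive multiple of $\langle g(y)-g(y'),y-y'\rangle$, so Lemma 7(a) gives (13). Two solutions of (14) satisfy $y-y'=S(g(y)-g(y'))$. They coincide by (13) and skew-symmetry.

Conversely, the level sets of (14) are the flats $\{(b,S):b+Sg(y)=y\}$. A direction $(b',S')$ common to all of them satisfies $b'+S'g(y)=0$ for all $y$. Since $g$ is continuous and injective, its image is open, and so $(b',S')=0$. ∎

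#### 3.4.4. Interpretation of the Main Theorems

At any one ability, an item is informative about only $r$ combinations, namely those in $N_x$. These combinations may change from student to student. Theorem 1 limits how much they can change in total, whatever the dimension of the ability space.

Theorem 2 shows that skew-symmetry in (2) is forced. In every extremal item the abilities split into a direct part $b$ and a skew-symmetric feedback part $S$. Only the link $G$ and the increasing map $g$ remain to be chosen.

For three categories this describes all nonconstant regular monotonic items. Either $\operatorname{ed}(F)=r$, and $F$ is an injective immersion composed with a linear map, or $r=2$ and $F$ has the form (14).

The proofs never use that the values lie in a simplex. In particular, every smooth Lipschitz submersion $\mathbb R^D\to\mathbb R^r$ with convex fibres factors through a linear map of rank at most $r(r+1)/2$.

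### 3.5. Scoring Along Lines

It is suggested in [1] that a polytomous item should restrict to a unidimensional polytomous model on every line. The usual models, such as those of [2] and [8], have an expected score that increases with ability. This leads to the following notion.

**Definition 4** *An item is* scorable *if, for every line on which $F$ is not constant, there is a $c\in\mathbb R^K$ such that $\langle c,F\rangle$ is strictly monotonic on that line.*

Scorable items are monotonic. The nominal model (1) is scorable: in direction $v$, take $c=Av$.

**Theorem 3** *Let $F$ be monotonic and regular of rank $r$. If $\operatorname{ed}(F)>r$, there is a line on which $F$ is not constant but has the same limit at both ends. Consequently, a regular scorable item has $\operatorname{ed}(F)=r\le K-1$.*

*Proof:* By Lemma 3, $L_x$ is not constant on any nonempty open set. Let $T$ be a complement of $L_0$. For $y$ in a small ball of $T$ about $0$ and $v\in L_0$, there is a unique $B_v(y)\in T$ with $v+B_v(y)\in L_y$. The level sets through this ball cover a neighbourhood of $0$, so some $B_v$ is not constant.

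Take a point $\bar y$ at which $dB_v$ has maximal rank. Put $B=B_v-B_v(\bar y)$, replace $v$ by $v+B_v(\bar y)$, and move the origin to $\bar y$. On a small closed ball $Y\subset T$ of radius $\varepsilon$ about $0$, the map $B$ has constant positive rank, $B(0)=0$, and $F$ is bi-Lipschitz. With $\Phi_s(y)=y+sB(y)$ we have
$$F(\Phi_s(y)+sv)=F(y)\qquad(y\in Y,\ s\in\mathbb R).$$
Since $F$ is Lipschitz on $V$, there is a $\kappa>0$, independent of $s$, such that
$$|\Phi_s(y)-\Phi_s(y')|\ge\kappa|y-y'|. \tag{15}$$

Let $M=dB_0$ and $R=\operatorname{im}M$. If $M^2h=0$, then $(I+sM)(h-sMh)=h$. By (15), $\kappa|h-sMh|\le|h|$ for all $s$, so $Mh=0$. Thus $\ker M\cap R=0$, and the map $y\mapsto(B(y),\,y\bmod R)$ is an immersion at $0$. Shrink $Y$ so that this map is injective. By the constant rank theorem we may also assume that $\operatorname{dist}(B(y),R)=O(|B(y)|^2)$ on $Y$.

By (15), each $\Phi_s$ is an embedding whose image contains the open ball of radius $\kappa\varepsilon$ about $0$. Choose $u$ in this ball with $B(u)\ne0$, and let $y_s=\Phi_s^{-1}(u)$. Then
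$$F(u+sv)=F(y_s),\qquad u-y_s=sB(y_s).$$
So $B(y_s)=O(1/|s|)$. Every limit point $y_*$ of $y_s$ as $s\to\pm\infty$ therefore satisfies $B(y_*)=0$ and $u-y_*\in R$. These two conditions determine $y_*$, so $F(u+sv)\to F(y_*)$ at both ends. Finally $y_*\ne u$, so $F(y_*)\ne F(u)$ and $F$ is not constant on the line.

No expected score can be strictly monotonic on such a line, which gives the last assertion. ∎

### 3.6. The Role of Regularity

The dichotomous theorem needs neither bounded slopes nor constant rank. With three categories both are needed. In the following examples, a map $(f_1,f_2):\mathbb R^D\to\mathbb R^2$ stands for the item $\sigma(0,f_1,f_2)$, and $D\geq3$ is arbitrary.

The map
$$\Big(x_1,\ \sum_{j=2}^Dx_1^{\,j-2}x_j\Big)$$
has rank two everywhere, and its level sets are flats. Here $N_x$ is spanned by $dx_1$ and $\sum_{j\ge2}x_1^{j-2}dx_j$, so the essential dimension is $D$. Thus bounded slopes cannot be omitted.

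Let $\varphi_2,\dots,\varphi_D$ be nonzero smooth functions on $\mathbb R$ with disjoint compact supports. The map
$$\Big(x_1,\ \sum_{j=2}^D\varphi_j(x_1)\tanh x_j\Big)$$
has bounded slopes, and its level sets are flats of codimension one or two. Its essential dimension is again $D$. Thus constant rank cannot be omitted.

The second phenomenon does not occur for analytic items.

**Corollary 1** *A real analytic monotonic item with bounded slopes satisfies $\operatorname{ed}(F)\le\binom{r+1}2\le\binom K2$, where $r$ is the maximal rank of $dF$.*

*Proof:* Work on the open set $V'$ where the rank is $r$, and put $E=V_0^\perp$. The level set through $x\in V'$ is convex, and near $x$ it is a submanifold of codimension $r$. It therefore spans $x+L_x$ and contains an open part of this flat. By analyticity it is the whole flat, so Lemma 2 holds on $V'$.

Lemma 3 holds because a directional derivative of $F$ that vanishes on an open set vanishes everywhere. The proof of Lemma 4 now applies with $O\subset V'$. ∎

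## 4. Conclusion

For a regular item with $K$ categories, the largest possible number of ability dimensions is $K-1$ if the item is scorable along every line, and $\binom K2$ if it is only monotonic. Both numbers equal one for $K=2$, so the dichotomous theory cannot tell the two notions apart. The nominal model attains the first bound. The items attaining the second all have the equilibrium form (14).

For rank $r\ge3$, we have not classified the items whose essential dimension lies strictly between $r$ and $\binom{r+1}2$. Whether cyclic inclinations among distractors are useful in practice is an empirical question.
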